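# Optimism Is Enough Exploration in Bandit Linear Optimization: A Regret Bound with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm GH.P of Rakhlin, Tewari and Bartlett [17] adds an optimistic bonus to its estimates, and it also explores on a spanner. We ask whether the bonus makes the spanner unnecessary. Simply deleting the spanner can cause linear regret. However, if the function $e^r$ in the update is replaced by $r+\sqrt{1+r^2}$, no forced exploration is needed. On $N$ decisions in dimension $n$, the resulting algorithm has regret $\sqrt{2nT\ln(3N/\delta)}$ plus a remainder term, with probability $1-\delta$, against an *adaptive* adversary. We prove that *no algorithm can improve the constant* $\sqrt2$. The worst-case gap between the bandit and full-information settings is therefore asymptotically a factor of exactly $2\sqrt n$.

## 1 Introduction

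In *online linear optimization*, a player picks a decision $x_t$ from a set $D\subset\mathbb R^n$ in each of $T$ rounds. At the same time an adversary picks a linear gain function with values in $[0,1]$ on $D$. An *adaptive* adversary may use $x_1,\dots,x_{t-1}$ in making this choice, and an *oblivious* one may not. The player's regret is

$$\max_{x\in D}\sum_{t=1}^T G_t^\top x-\sum_{t=1}^T G_t^\top x_t .$$

Let $N=|D|$. With *full information*, $G_t$ is revealed after each round. Exponential weights then has expected regret at most $\sqrt{(T/2)\ln N}$, and this is asymptotically optimal, including the constant [7]. In the *bandit* setting the player sees only its own gain.

Dani, Hayes and Kakade [9] obtained expected regret $O(n^{3/2}\sqrt{T\ln T})$ in the bandit setting by mixing exponential weights with the uniform distribution on a barycentric spanner. Rakhlin, Tewari and Bartlett [17] (see also [2]) added a bonus proportional to the variance of each estimate, following Auer et al. [1]. Their algorithm **GH.P** has the same rate with high probability against adaptive adversaries. A better exploration distribution gives $O(\sqrt{nT\ln N})$ in expectation [4]. The best high-probability bound known for general finite sets is $O(\sqrt{nT\ln(N/\delta)})$, due to Zimmert and Lattimore [22], who use both a bonus and an optimal experimental design. The recent algorithm of Di and Gu [10] also starts from such a design. Other approaches explore through a self-concordant barrier [14], use the geometry of the ball [15], or solve a minimax problem in every round [12].

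Thus GH.P has two devices for a poorly explored direction: the spanner samples it by force, and the bonus raises its weight. We show that the second suffices. Our algorithm **GH.O** (for "optimism only") samples directly from its weights and never computes a spanner or a design. For the multi-armed bandit, Neu [16] removed forced exploration by a different method and raised the question of a linear analogue. The obstacle is that linear estimates can be arbitrarily large in both directions. We handle this with an update whose logarithm is one of Catoni's influence functions [6], so that only second moments matter. Catoni's estimator was applied to such linear estimates, under a computed design, by Camilleri et al. [5].

The analysis is short, and asymptotically it loses nothing. We construct an adaptive adversary that forces regret $(1-o(1))\sqrt{2nT\ln N}$ on every algorithm. The earlier bounds that we know of for this problem match only up to constant or logarithmic factors. Our adversary keeps a hidden Gaussian vector and updates it so that the player's observations are fair coin flips. The update is borrowed from the feedback codes of Schalkwijk and Kailath [19] and Shayevitz and Feder [20]. The new point is that it makes the cumulative gains fluctuate *twice* as much as the player's estimation noise. Adaptivity has also been used in lower bounds for multi-armed bandits [8] and for bandit PCA [3].

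Section 2 gives the algorithm and the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists open problems.

## 2 Algorithm GH.O and a Sharp Bound

Let $D$ be a set of $N\ge2$ vectors whose affine hull has dimension at most $n$. We allow affine gains $h_t+G_t^\top x$, and assume that they lie in $[0,1]$ for all $x\in D$. Linear gains are the case $h_t=0$. Conversely, appending a constant coordinate makes affine gains linear without changing $n$. Let $G_{\max}$ be the total gain of the best decision and $G_{\rm alg}$ that of the player. We write $|\cdot|$ for the Euclidean norm and $\mathbf C^{-1}$ for the pseudo-inverse. Define

$$\psi(r):=r+\sqrt{1+r^2},\qquad\text{so that}\qquad \psi(r)>0\quad\text{and}\quad 1/\psi(r)=\psi(-r).$$

---

**Algorithm 1** GeometricHedge with optimism only (**GH.O**)

**Input:** $\eta\in(0,1)$. Set $\beta=\dfrac{\eta^2}{8(1-\eta)}$ and $w_1(x)=1$ for all $x\in D$.

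**for** $t=1$ to $T$ **do**

1. Let $W_t=\sum_x w_t(x)$ and $p_t(x)=w_t(x)/W_t$.
2. Sample $x_t\sim p_t$ and observe its gain $g_t$.
3. Let $\mu_t$ and $\mathbf C_t$ be the mean and the covariance matrix of $p_t$.
4. Let $\hat G_t=(g_t-\tfrac12)\,\mathbf C_t^{-1}(x_t-\mu_t)$ and $v_t(x)=(x-\mu_t)^\top\mathbf C_t^{-1}(x-\mu_t)$.
5. For all $x\in D$, let $w_{t+1}(x)=w_t(x)\,\psi\big(\eta\,\hat G_t^\top(x-\mu_t)+\beta\,v_t(x)\big)$.

**end for**

---

Apart from centering, this is GH.P with the spanner removed and $\exp$ replaced by $\psi$. To see why the bonus might explore, note that $v_t(x)$ is, up to an additive constant, the derivative of $\ln\det\mathbf C_t$ as $p_t$ moves toward $x$. When all gains equal $1/2$, step 5 is a multiplicative iteration of the kind used to compute optimal designs [21].

**Theorem 2.1.** *Let $\delta\in(0,1)$, $L=\ln(3N/\delta)$ and $\eta=\big(1+\sqrt{nT/(8L)}\big)^{-1}$. Against any adaptive adversary, with probability at least $1-\delta$, GH.O satisfies*

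$$G_{\max}\le G_{\rm alg}+\sqrt{2nTL}+Q,\qquad\text{where } Q=\sqrt{(T/2)\ln(3/\delta)}+2L .$$

For $k$ arms and fixed $\delta$, the leading term is asymptotically half of the $2\sqrt{2kT\ln k}$ of Exp3-IX [16].

The theorem also holds in the *game with advice*. There $D$ is any set of $N$ labels, and in each round the adversary also picks a feature map $\phi_t:D\to\mathbb R^n$. The gain of $x$ is $h_t+G_t^\top\phi_t(x)$, and steps 3–5 use the features in place of the vectors. Since steps 1 and 2 do not use $\phi_t$, it may be revealed *after* $x_t$ is played. In that case one cannot explore on a spanner of the current features at all.

The constant is optimal for fixed sets of large dimension, and for every dimension in the game with advice.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$ and consider either of the following limits.*

*(a) $n\to\infty$ with $\ln n=o(\ln N)$, $\ln N=o(n)$ and $n^3=o(T)$. The set $D$ consists of $N$ independent uniform points of $\{-1,1\}^n$.*

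*(b) The game with advice, with $n\ge1$ fixed, $N\to\infty$ and $\ln^3N=o(T)$. The features are drawn as in Section 4 and announced before play.*

*With probability tending to one over this draw, there is a randomized adaptive adversary with gains in $\{0,1\}$ against which every algorithm satisfies*

$$\Pr\Big(G_{\max}-G_{\rm alg}\ge(1-\varepsilon)\sqrt{2nT\ln N}\Big)\ge1-\varepsilon .$$

In both limits, if $\delta\le1/2$ and $\ln(1/\delta)=o(\ln N)$, the best regret attainable with probability $1-\delta$ is therefore

$$(1+o(1))\sqrt{2nT\ln N}.$$

This is $2\sqrt n$ times the full-information rate. Adaptivity is essential here. Against oblivious adversaries, the information-ratio argument of Russo and Van Roy [18] and the minimax theorem of [13] give expected regret at most $\sqrt{(n+1)T\ln N/2}$, which in case (a) is asymptotically half as much.

Finally, the change from $\exp$ to $\psi$ cannot simply be omitted. The following is proved in Appendix B.

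**Proposition 2.3.** *Let $\eta,\beta\in(0,1]$ and $N\ge1+400/\beta^2$. Consider GH.P without its spanner, which starts from equal weights, samples from $p_t\propto w_t$, and updates*

$$w_{t+1}(x)=w_t(x)\exp\big(\eta\, g_t\,x^\top\mathbf M_t^{-1}x_t+\beta\,x^\top\mathbf M_t^{-1}x\big),\qquad \mathbf M_t=\mathbb E_{x\sim p_t}[xx^\top].$$

*There are $N$ decisions in $[0,1]^2$ and a fixed linear gain function for which its regret is at least $T/2$ with probability at least $0.99$.*

## 3 Analysis

Let $\mathbb E_t$ denote expectation given the past and the adversary's move in round $t$. Define

$$a_t(x):=G_t^\top(x-\mu_t)\in[-1,1],\qquad r_t(x):=\eta\,\hat G_t^\top(x-\mu_t)+\beta v_t(x).$$

The vectors enter the proof only through the following standard facts about a single round. The proof therefore covers the game with advice as well.

**Lemma 3.1.** *For all $x\in D$ and all $t$,*

- $\mathbb E_t\,\hat G_t^\top(x-\mu_t)=a_t(x)$,
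- $\mathbb E_t\big(\hat G_t^\top(x-\mu_t)\big)^2\le v_t(x)/4$,
- $\sum_x p_t(x)a_t(x)=0$ and $\sum_x p_t(x)v_t(x)\le n$.

*Proof.* Since $p_t$ has full support, $x-\mu_t$ lies in the range of $\mathbf C_t$. The first claim follows from $\mathbb E_t[(g_t-\frac12)(x_t-\mu_t)]=\mathbf C_tG_t$. The second uses $(g_t-\frac12)^2\le\frac14$ and $\mathbf C_t^{-1}\mathbf C_t\mathbf C_t^{-1}=\mathbf C_t^{-1}$. The third follows from the definition of $\mu_t$ and from $\operatorname{tr}(\mathbf C_t^{-1}\mathbf C_t)=\operatorname{rank}\mathbf C_t\le n$. □

The function $\psi$ is chosen so that the update factor and its reciprocal are both controlled, however large $v_t(x)$ is.

**Lemma 3.2.** *For all $x\in D$ and all $t$,*

$$\mathbb E_t\frac1{\psi(r_t(x))}\le1-\eta a_t(x),\qquad \mathbb E_t\,\psi(r_t(x))\le1+\eta a_t(x)+2\beta v_t(x).$$

*Proof.* Write $r=r_t(x)$, $a=a_t(x)$ and $b=\beta v_t(x)$. The choice of $\beta$ gives $\eta^2v_t(x)/4=2(1-\eta)b$. By Lemma 3.1, $\mathbb E_tr=\eta a+b$ and

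$$\mathbb E_tr^2\le2(1-\eta)b+2\eta ab+b^2\le2b+b^2 .$$

Jensen's inequality gives $\mathbb E_t\sqrt{1+r^2}\le1+b$. Hence $\mathbb E_t\psi(\pm r)\le1+b\pm(\eta a+b)$. □

### 3.1 High Confidence Bounds on the Weights

By the first inequality of Lemma 3.2 and $1-s\le e^{-s}$, the process

$$\exp\Big(\eta\sum_{s\le t}a_s(x)\Big)\Big/w_{t+1}(x)$$

is a positive supermartingale starting at $1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/3$,

$$\eta\sum_{t=1}^Ta_t(x)\le\ln w_{T+1}(x)+L\qquad\text{for all }x\in D.\tag{1}$$

### 3.2 Potential Function Analysis

Averaging the second inequality of Lemma 3.2 over $p_t$ gives $\mathbb E_t[W_{t+1}/W_t]\le1+2\beta n$. Thus $\mathbb EW_{T+1}\le Ne^{2\beta nT}$, and with probability at least $1-\delta/3$,

$$\ln W_{T+1}\le2\beta nT+L.\tag{2}$$

### 3.3 Plugging in

Combining (1), (2) and $w_{T+1}(x)\le W_{T+1}$, we get

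$$\max_x\sum_{t=1}^TG_t^\top(x-\mu_t)\le\frac{2L}\eta+\frac{\eta\,nT}{4(1-\eta)}=2L+\sqrt{2nTL}.$$

The terms $G_t^\top(\mu_t-x_t)$ are martingale differences, each confined to a predictable interval of length $1$. By Lemma A.1, their sum is at most $\sqrt{(T/2)\ln(3/\delta)}$ with probability at least $1-\delta/3$. Adding the two bounds proves Theorem 2.1. □

## 4 The Lower Bound

We prove both parts of Theorem 2.2 together. Fix an integer $K\ge10/\varepsilon$. The game is divided into $J$ phases, and $D$ consists of $N$ independent uniform points of $\{-1,1\}^d$. In phase $j$, the feature vector of $x$ is $P_jx\in\{-1,1\}^n$.

- In case (a), $J=K^5$, $d=n$, and each $P_j$ is the identity.
- In case (b), $J=\lceil\ln^2N\rceil$, $d=nJ$, and $P_j$ selects the $j$th block of $n$ coordinates.

Each phase has $m=\lfloor T/J\rfloor$ rounds. All gains are zero in the $o(T)$ leftover rounds, so we may assume $T=Jm$. In both cases, eventually $J\ge K^5$, and

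$$\ln d=o(\ln N),\qquad\ln N=o(d),\qquad Jn^6/m^2\to0.\tag{3}$$

In particular, the points are distinct with probability tending to one. Set

$$\tau:=\sqrt{K/m},\qquad\sigma:=\tau\sqrt n=o(1).$$

The adversary will not depend on the algorithm. By conditioning on the player's random bits, we may assume that the player is deterministic. Asymptotic notation may depend on $K$, but is uniform over players.

### 4.1 The Adversary

Let $\ell(z)$ be $\sigma z$ clipped to $[-\frac12,\frac12]$. The first lemma says that after one noisy bit about a Gaussian variable has been revealed, a shift and a slight expansion restore its distribution.

**Lemma 4.1.** *Let $\sigma\le1$ and $z\sim\mathcal N(0,1)$, and let $y\in\{-1,1\}$ satisfy $\mathbb E[y\mid z]=\ell(z)$. Then $y$ is uniform. Moreover, there is a randomized function $z'$ of $(z,y)$ such that $z'\sim\mathcal N(0,1)$ is independent of $y$, and*

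$$\Pr\Big(|\sigma z|>\tfrac12\ \text{ or }\ z'\ne(1+\sigma^2/2)z-\sigma y\Big)\le c\,\sigma^3$$

*for an absolute constant $c$.*

*Proof.* The sign $y$ is uniform because $\ell$ is odd. Let $\varphi$ be the standard normal density and $\lambda=1+\sigma^2/2$. Given $y$, the density of $z$ is $p(z)=\varphi(z)(1+y\ell(z))$. The variable $\lambda z-\sigma y$ would be standard normal if this density were $q(z)=\lambda\varphi(\lambda z-\sigma y)$. For $|\sigma z|\le\frac12$,

$$\ln\frac{p(z)}{q(z)}=\Big[\ln(1+\sigma yz)-\sigma yz+\frac{\sigma^2z^2}2\Big]+\Big[\frac{\sigma^2}2-\ln\lambda\Big]+\frac{\sigma^4z^2}8-\frac{\sigma^3yz}2 ,$$

which is $O(\sigma^3(1+|z|^3))$. Also $p\le\frac32\varphi$, and the set $|\sigma z|>\frac12$ has Gaussian measure $O(\sigma^3)$. Since $(1-q/p)_+\le\min\{1,|\ln(p/q)|\}$, the total variation distance $\int p\,(1-q/p)_+$ is $O(\sigma^3)$. For each value of $y$, obtain $z'$ from a maximal coupling of $\lambda z-\sigma y$ with $\mathcal N(0,1)$. □

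The adversary keeps a hidden state $Z_t\in\mathbb R^n$, drawn afresh from $\mathcal N(0,I)$ at the start of each phase. Call round $t$ *regular* if $\sigma|Z_t|\le\frac12$. This implies $\tau\|Z_t\|_1\le\frac12$. A regular round proceeds as follows.

1. The adversary draws a pair $(s_t,\Gamma_t)$. For each $i$, it equals $(0,\operatorname{sign}(Z_{t,i})\mathbf e_i)$ with probability $\tau|Z_{t,i}|$. The remaining probability is split equally between $(1,0)$ and $(-1,0)$.
2. A decision with feature vector $f$ gains $(1+s_t+\Gamma_t^\top f)/2\in\{0,1\}$.
3. Let $f_t$ be the feature vector of the player's decision, and set $y_t=s_t+\Gamma_t^\top f_t$ and $z_t=f_t^\top Z_t/\sqrt n$. The adversary computes $z_t'$ from $(z_t,y_t)$ by Lemma 4.1 and sets

$$Z_{t+1}=Z_t+(z_t'-z_t)f_t/\sqrt n.\tag{4}$$

Given everything before step 1, $\Gamma_t$ has mean $\tau Z_t$, and $y_t$ has mean $\sigma z_t=\ell(z_t)$. From the first irregular round on, the adversary sets all gains to zero.

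We analyze an *ideal* process that differs only in its treatment of irregular rounds. In such a round it sets $\Gamma_t=0$, draws a sign $y_t$ with mean $\ell(z_t)$, reports $(1+y_t)/2$ to the player, applies (4), and carries on. The two processes coincide until the first irregular round. All probabilities below refer to the ideal process.

**Lemma 4.2.** *Condition on everything before the current phase and on the player's observations before round $t$. Then $Z_t\sim\mathcal N(0,I)$ and $y_t$ is uniform.*

*Proof.* We use induction within the phase. The conditioning fixes $f_t$. If $Z_t\sim\mathcal N(0,I)$, then $z_t$ is standard normal and independent of the part of $Z_t$ orthogonal to $f_t$. The law of $(y_t,z_t')$ given $Z_t$ depends only on $z_t$. By Lemma 4.1, $y_t$ is uniform and, given $y_t$, the vector in (4) is again $\mathcal N(0,I)$. □

Since $\mathbb E|Z_t|^6\le15n^3$, Markov's inequality and (3) give

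$$\Pr(\text{some round is irregular})\le15\,T(2\sigma)^6n^3=O(Jn^6/m^2)=o(1).\tag{5}$$

### 4.2 One Phase

Let $S_j:=\tau\sum_tZ_t$, where the sum is over phase $j$. The factor $4$ in the next lemma is the source of the sharp constant.

**Lemma 4.3.** *Conditionally on everything before phase $j$,*

$$\mathbb E|S_j|^2\ge\frac{4-o(1)}{1+4/K}\,nm .$$

*Moreover, $\mathbb E|S_j|^4\le3(Knm)^2$, and for every fixed unit vector $e$,*

$$\mathbb E(e^\top S_j)^2\le Km,\qquad\mathbb E(e^\top S_j)^4\le3(Km)^2 .$$

*Proof.* The upper bounds follow from Lemma 4.2, Minkowski's inequality and $\tau m=\sqrt{Km}$.

For the lower bound, number the rounds of the phase $1,\dots,m$ and define

$$Y_t:=\sum_{s<t}y_sf_s,\qquad V_t:=\frac2\tau Z_1-\sum_{s<t}\big(y_s-\ell(z_s)\big)f_s .$$

The vector $Y_t$ is determined by the player's observations. By Lemma 4.2,

$$\mathbb E\,Z_t^\top Y_t=0,\qquad\mathbb E|Y_t|^2\le nm.\tag{6}$$

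The process $V_t$ is a martingale in the filtration that also contains the hidden states. Hence

$$\mathbb E\,Z_t^\top V_{m+1}=\mathbb E\,Z_t^\top V_t,\qquad\mathbb E|V_t|^2\le\mathbb E|V_{m+1}|^2\le\frac{4n}{\tau^2}+nm=\Big(1+\frac4K\Big)nm.\tag{7}$$

Let $B$ be the event that the exception in Lemma 4.1 occurs in some round of the phase. Then $\Pr(B)\le cm\sigma^3=c\sqrt{K^3n^3/m}=o(1)$ by (3). Outside $B$, the update (4) reads

$$Z_{t+1}-Z_t=\tau\big(\tfrac12\ell(z_t)-y_t\big)f_t .$$

Summing this identity shows that $\Delta_t:=V_t-Y_t-2Z_t/\tau$ vanishes outside $B$. By (6) and (7), $\mathbb E|\Delta_t|^2\le36nm$. Hölder's inequality now gives

$$\tau\,\big|\mathbb E\,Z_t^\top\Delta_t\big|\le\tau\,(3n^2)^{1/4}\cdot6\sqrt{nm}\cdot\Pr(B)^{1/4}=o(n).$$

Therefore

$$\mathbb E\,S_j^\top V_{m+1}=\sum_{t=1}^m\tau\,\mathbb E\,Z_t^\top\Big(Y_t+\frac2\tau Z_t+\Delta_t\Big)=(2+o(1))\,nm .$$

The claim follows from the Cauchy–Schwarz inequality and (7). □

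### 4.3 The Decision Space

We next show that $D$ can profit from any long gain vector whose coordinates are spread out. The argument is of the type introduced by Dyer, Füredi and McDiarmid [11].

**Lemma 4.4.** *Fix $\kappa\in(0,1)$. With probability tending to one, the convex hull of $D$ contains every $u\in\mathbb R^d$ with $|u|^2\le2(1-\kappa)\ln N$ and $\|u\|_\infty\le\kappa/2$.*

*Proof.* Fix such a $u$ and a halfspace $H=\{x:w^\top(x-u)\ge0\}$ with $w\ne0$. We first bound the uniform measure of $H$ on the cube from below.

Let $\nu$ be the product measure on $\{-1,1\}^d$ with mean $u$. Under $\nu$, each $x_i-u_i$ is centered, is bounded by $3/2$, and has variance at least $3/4$. Its fourth moment is thus at most three times its squared variance. By independence, the same holds for $X=w^\top(x-u)$. Hölder's inequality and the Cauchy–Schwarz inequality give

$$\tfrac13\mathbb E_\nu X^2\le(\mathbb E_\nu|X|)^2=4(\mathbb E_\nu X_+)^2\le4\,\nu(H)\,\mathbb E_\nu X^2 ,$$

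so $\nu(H)\ge1/12$.

The log-density of $\nu$ with respect to the uniform measure is $\Lambda=\sum_i\ln(1+u_ix_i)$. It satisfies

$$\mathbb E_\nu\Lambda=\sum_i\sum_{k\ge1}\frac{u_i^{2k}}{2k(2k-1)}\le\frac{|u|^2}{2(1-\kappa^2/4)}\le\Big(1-\frac\kappa2\Big)\ln N,\qquad\operatorname{Var}_\nu\Lambda\le4|u|^2\le8\ln N .$$

By Chebyshev's inequality, $\nu\big(\Lambda>(1-\kappa/4)\ln N\big)\le1/24$ for large $N$. The uniform measure of $H$ is therefore at least $N^{-1+\kappa/4}/24$.

By Lemma A.2, the probability that $D$ misses some halfspace of at least this measure is at most

$$2^{(d+1)^2}\exp(-N^{\kappa/4}/24),$$

which tends to zero by (3). If no such halfspace is missed, no hyperplane separates $u$ from $D$. □

### 4.4 Plugging in

Fix a set $D$ that satisfies Lemma 4.4 with $\kappa=1/K$. Let $j(t)$ be the phase of round $t$, and put

$$S:=\sum_jP_j^\top S_j,\qquad\tilde S:=\sum_tP_{j(t)}^\top\Gamma_t .$$

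When all rounds are regular,

$$2(G_{\max}-G_{\rm alg})=\max_{x\in D}\tilde S^\top x-\sum_t\Gamma_t^\top f_t.\tag{8}$$

#### 4.4.1 The small terms

Let $\xi_t=\Gamma_t-\tau Z_t$ in regular rounds and $\xi_t=0$ otherwise. These are martingale differences. Both $\mathbb E|\xi_t|^2$ and $\mathbb E(\xi_t^\top f_t)^2$ are at most $\Pr(\Gamma_t\ne0)\le\tau n=o(1)$.

By Lemma 4.2, the sum of $\tau Z_t^\top f_t=\sigma z_t$ over a phase has conditional mean zero and conditional second moment at most $\sigma^2m^2=Knm$. The sum over all rounds thus has second moment at most $KnT$. Since $\ln N\to\infty$, Markov's inequality and (5) show that, with probability $1-o(1)$, all rounds are regular and

$$|\tilde S-S|=o(\sqrt T),\qquad\Big|\sum_t\Gamma_t^\top f_t\Big|=o\big(\sqrt{nT\ln N}\big).\tag{9}$$

#### 4.4.2 The main term

By Lemma 4.3, the conditional means of the variables $|S_j|^2$ add up to at least $(4-16/K-o(1))nT$. The deviations from these means are martingale differences with total variance at most $3K^2(nT)^2/J$. Since $J\ge K^5$, Chebyshev's inequality gives, with probability at least $1-3/K$,

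$$\sum_j|S_j|^2\ge(4-17/K-o(1))\,nT.\tag{10}$$

In case (b), the left side equals $|S|^2$. In case (a), Lemma 4.3 gives $\mathbb E(S_i^\top S_j)^2\le Km\,\mathbb E|S_i|^2\le K^2m^2n$ for $i<j$. The cross terms of $|S|^2$ therefore have total expected absolute value $O(T\sqrt n)=o(nT)$.

In both cases, Lemma 4.3 also shows that each coordinate of $S$ has fourth moment $O((nT/d)^2)$. Let $A=(d/\ln N)^{1/4}$, which tends to infinity. Obtain $S'$ from $S$ by setting to zero every coordinate larger than $A\sqrt{nT/d}$ in absolute value. Then

$$\mathbb E|S-S'|^2=O(nT/A^2)=o(nT).$$

Together with (10), this shows that with probability at least $1-3/K-o(1)$,

$$|S'|^2\ge4(1-5/K)\,nT\ge nT.\tag{11}$$

On this event, let $u=\sqrt{2(1-1/K)\ln N}\;S'/|S'|$. Then $\|u\|_\infty\le\sqrt2/A=o(1)$, so $u$ lies in the convex hull of $D$. Hence

$$\max_{x\in D}\tilde S^\top x\ge\tilde S^\top u\ge|u|\big(|S'|-|\tilde S-S|\big).$$

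Substituting (9) and (11) into (8), we obtain, with probability at least $1-3/K-o(1)$,

$$G_{\max}-G_{\rm alg}\ge\big(1-5/K-o(1)\big)\sqrt{2nT\ln N}.$$

On this event the ideal process is the actual game. Since $K\ge10/\varepsilon$, Theorem 2.2 follows. □

## 5 Conclusions and Open Problems

With a suitable update function, the bonus of GH.P supplies all the exploration that is needed, and the resulting regret is asymptotically minimax. Our bounds leave the optimal constant open when $\ln(1/\delta)$ is at least of order $\ln N$, and for fixed sets whose size is polynomial or exponential in $n$. Like GH.P, the algorithm stores one weight per decision. It would be interesting to attain the same constant on structured sets in time polynomial in $n$.

## A Standard Inequalities

**Lemma A.1** (Azuma–Hoeffding; see [7]). *Let $X_1,\dots,X_T$ be martingale differences, each lying in a predictable interval of length $1$. Then*

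$$\Pr\Big(\sum_tX_t>\sqrt{(T/2)\ln(1/\delta)}\Big)\le\delta .$$

**Lemma A.2** (Sauer's lemma for halfspaces). *Closed halfspaces cut at most $(M+1)^{d+1}$ distinct subsets from a set of $M$ points in $\mathbb R^d$. For the cube $\{-1,1\}^d$, this is at most $2^{(d+1)^2}$.*

## B Proof of Proposition 2.3

The first group of decisions consists of $N-1$ distinct points $a\mathbf e_1$ with $a\in[\frac12,1]$. The second group is $\{\mathbf e_2\}$. Let $G_t=\mathbf e_2$ in every round. Write $\rho_t$ for the ratio of the heavier group's weight to the lighter group's, so that $\rho_1=N-1\ge400/\beta^2$.

The matrix $\mathbf M_t$ is diagonal, and $x^\top\mathbf M_t^{-1}x$ is at least $\rho_t/4$ on the lighter group and at most $8$ on the heavier one. Suppose that $x_t$ belongs to the heavier group. Then $g_tx^\top\mathbf M_t^{-1}x_t$ is zero on the lighter group and at most $2$ on the heavier one. After the update, the weight of the formerly lighter group exceeds that of the other by a factor of at least

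$$\exp(\beta\rho_t/4-10)/\rho_t\ge\exp(5\sqrt{\rho_t}-10)/\rho_t\ge2\rho_t ,$$

provided that $\rho_t\ge400/\beta^2$. So the groups exchange roles and the ratio at least doubles.

The probability that a lighter group is ever sampled is thus at most $\sum_{t\ge1}2^{1-t}/\rho_1\le1/200$. If this never happens, the player gains nothing in every odd round, while $\mathbf e_2$ gains $1$ in every round. □
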